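# Krylov Sliding: Near-Optimal Round Complexity for Smooth Convex Minimization over the Spectrahedron

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function, $L$-smooth in the Frobenius norm, over the $n\times n$ positive semidefinite matrices of unit trace. The gradient is available only through products with vectors, as in Lanczos-based conditional gradient methods. A *round* is a batch of such products computed in parallel. Suppose that the gradient at a solution has spectral norm at most $G$ and that $\epsilon/L$ is below an absolute constant. We show that, in high dimension and with batches of sufficiently large polynomial size, the number of rounds needed for accuracy $\epsilon$ is
$$
\sqrt{L/\epsilon}+(L/\epsilon)^{1/6}\sqrt{G/\epsilon}
$$
up to logarithmic factors. For fixed $L,G>0$, the optimal rate after $k$ rounds is therefore $k^{-3/2}$, up to logarithms. The upper bound is attained by the *Krylov sliding method* (KS), which is randomized, takes $L$ and $G$ as input, and uses batches of size $\tilde O((L/\epsilon)^{5/2})$. The lower bound holds for all randomized algorithms that query positive semidefinite matrices of trace at most one, in a dimension polynomial in the batch size and $(L+G)/\epsilon$. It rules out Nesterov's rate in this model.

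## 1 Introduction

This paper concerns the problem
$$
\min_{X\in P} f(X),\qquad P:=\{X\in\mathbb S^n: X\succeq0,\ \operatorname{tr}X=1\},\tag{1}
$$
where $f:\mathbb S^n\to\mathbb R$ is convex and $L$-smooth in the Frobenius norm. We write $X^*$ for a solution and $f^*=f(X^*)$, and we assume that the spectral norm of $\nabla f(X^*)$ is at most $G$.

Projecting onto the spectrahedron $P$ takes a full eigendecomposition, whereas its linear minimization oracle (LMO) needs one extreme eigenvector. In large problems this eigenvector is found by multiplying the gradient by vectors, so we count these products.

A *query* is a pair $(X,v)$ with $v\in\mathbb R^n$ and $X\in\bar P:=\{X\succeq0:\operatorname{tr}X\le1\}$. Its answer is $\nabla f(X)v$. In each *round*, an algorithm of *width* $b$ submits at most $b$ queries, chosen using earlier answers and random bits. It finally outputs a point of $P$. Other computation is unrestricted. For an empirical loss, a round corresponds to a constant number of passes over the data.

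**Related work:** The conditional gradient method solves (1) with $O(L/\epsilon)$ LMO calls (Frank and Wolfe, 1956; Jaggi, 2013). With the Lanczos method as the LMO, this gives $\tilde O(\epsilon^{-3/2})$ rounds for fixed $L$ and $G$ (Hazan, 2008; Kuczyński and Woźniakowski, 1992). Conditional gradient sliding (Lan and Zhou, 2016) evaluates only $O(\sqrt{L/\epsilon})$ gradients, with the same number of LMO calls. Takahashi (2026) made sliding adaptive and line-search-free. On a Poisson regression problem over the spectrahedron, that method made only about 1.4 LMO calls per gradient. Faster rates are known under further structural assumptions (Garber, 2026a; Qi et al., 2026).

Other methods apply a polynomial approximation of a matrix exponential to random vectors (Arora and Kale, 2016; Baes et al., 2013; Carmon et al., 2019). Nesting such a computation in an accelerated method costs about $\epsilon^{-1/2}$ outer steps of about $\epsilon^{-1/2}$ rounds each. We know of no general bound below the resulting $\epsilon^{-1}$ at a width that is polylogarithmic in $n$.

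Lower bounds of order $\epsilon^{-1/2}$ are known for eigenvector computation (Simchowitz et al., 2018; Braverman et al., 2020) and for parallel smooth optimization (Diakonikolas and Guzmán, 2020). Recent work treats the total number of products for linear systems and low-rank approximation (Dereziński et al., 2026; Zhang et al., 2026). Garber (2026b) rules out acceleration when the feasible set is hidden behind a weak proximal oracle. In (1), the feasible set is known.

**Limitations of Existing Methods:** The accelerated rate of a sliding method counts outer iterations, each of which contains eigenvalue computations. The low ratio observed by Takahashi (2026) suggests that this inner work might be almost free. Existing bounds neither confirm nor exclude this. We therefore ask:

> *How much acceleration remains when every sequential product with the gradient is counted?*

**Contributions:** Up to logarithmic factors, the answer is given by
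$$
N(\epsilon):=\sqrt{L/\epsilon}+(L/\epsilon)^{1/6}\sqrt{G/\epsilon}.
$$

- **Method and upper bound:** Given $L$, $G$ and $\epsilon\le L$, KS finds an $\epsilon$-solution with high probability in $\tilde O(N(\epsilon))$ rounds of width $\tilde O((L/\epsilon)^{5/2})$ (Theorem 6). For fixed $L$ and $G$, this lowers the exponent of $1/\epsilon$ from $1$ to $2/3$.
- **Key technical mechanism:** KS grows one Krylov space while it optimizes. Its iterates are good only for a lower model of $f$. We round them to iterates that are good for $f$, with errors that are orthogonal across time windows.
- **Lower bound:** For small $\epsilon/L$ and any width $b$, every randomized algorithm needs $\Omega(N(\epsilon))$ rounds, in a dimension polynomial in $b$ and $(L+G)/\epsilon$ (Theorem 8). Nesterov's complexity is thus attainable precisely when $G\lesssim L^{2/3}\epsilon^{1/3}$, up to logarithms.
- **Semidefinite programs:** Trace-constrained semidefinite programs with a bounded multiplier are solved in $\tilde O(1/\epsilon)$ rounds of width $\tilde O(\epsilon^{-5})$, with infeasibility measured in the Euclidean norm (Corollary 7).

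**Notation:** For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. Scalar functions such as $t_+=\max\{t,0\}$ act on eigenvalues. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $X$ is *supported on* $V$ if $X=\Pi_VX\Pi_V$. The Bregman divergence $D_f(X,Y)=f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle$ satisfies
$$
\|\nabla f(X)-\nabla f(Y)\|_F^2\le 2L\,D_f(X,Y).\tag{2}
$$
The symbol $\tilde O$ hides factors polylogarithmic in $n$, $(L+G)/\epsilon$ and the inverse failure probability. Arithmetic is exact.

## 2 Krylov Sliding over the Spectrahedron

KS runs in stages. A stage receives $X_0\in P$ with $f(X_0)-f^*\le\Delta$ and halves this bound.

**Splitting the gradient:** A stage fixes $C=\nabla f(X_0)$ and prepares it once by a block Krylov computation, in the manner of Musco and Musco (2015).

**Lemma 1.** *Let $C\in\mathbb S^n$, $\|C\|\le H$, $0<\delta\le H/4$, $1\le r<n$ and $p\in(0,1/2)$. In $O(\sqrt{H/\delta}\log\frac{nH}{p\delta})$ rounds of $r$ products with $C$, one can compute $\lambda\in\mathbb R$, an $r$-dimensional subspace $U$, and a matrix $B$ supported on $U$, with the following property. With probability at least $1-p$, the matrix $A:=C-\lambda I-B$ satisfies*
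$$
0\preceq A\preceq5HI,\qquad\|B\|\le2H,\qquad\langle A+B,\Pi_U/r\rangle\le4\delta .
$$

Every other gradient differs from $C$ by a matrix that is close to low rank.

**Lemma 2.** *Let $Y\in\bar P$ and $p\in(0,1/2)$. In two rounds of width $s=O((1+L/\delta)^2\log(1/p))$, one can compute $E\in\mathbb S^n$ of rank at most $s$ such that $\|\nabla f(Y)-C-E\|\le\delta$ with probability at least $1-p$.*

Both lemmas are proved in Appendix A.1.

**Lower models:** The only part of the gradient that we cannot store is $A$. We replace it by its Nyström approximation on a subspace $V$,
$$
A[V]:=A\Pi_V(\Pi_VA\Pi_V)^\dagger\Pi_VA=A^{1/2}\,\Pi_{A^{1/2}V}\,A^{1/2}.
$$
This matrix is determined by the products of $A$ with a basis of $V$, and it is supported on $AV$. The second formula shows that, for $V\subseteq V'$,
$$
0\preceq A[V]\preceq A[V']\preceq A,\qquad A[V]v=Av\quad(v\in V).\tag{3}
$$

**Proximal steps:** We use a shifted form of the matrix entropy of Tsuda et al. (2005). For $\gamma\in(0,1]$, let
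$$
\psi(Z)=\operatorname{tr}\big[(Z+\gamma I)\log(I+Z/\gamma)-Z\big],\qquad w(Z)=(Z+\gamma I)^{1/2}-\gamma^{1/2}I,
$$
and let $\mathcal D:=D_\psi$. The shift keeps the iterates of low rank, and $w(Z)$ serves as a square root of $Z$.

A stage has $2K$ *windows*, each with $T$ proximal steps. The steps $1,\dots,T$ are split into $J$ consecutive blocks $I_1,\dots,I_J$ of equal length, and each block uses one gradient. The weights are
$$
\omega_t=\frac{2t}{T(T+1)},\qquad a_j=\sum_{t\in I_j}\omega_t\le\frac2J .
$$
As in gradient sliding (Lan, 2016), each step has several proximal centers. We use three: the previous iterate, the average of the previous block, and the starting point of the window. A window that moves too far receives a smaller weight. This device is the momentum damping of Carmon et al. (2022).

**Rounding:** A window produces subspaces $V_0\subseteq\dots\subseteq V_{2T}$ and iterates $Z_0,\dots,Z_T$. With $w_t=w(Z_t)$ and $V_{-1}=\{0\}$, define
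$$
\begin{gathered}
\bar w=\sum_{t=1}^T\omega_tw_t,\qquad
\Sigma=\sum_{t=1}^T\omega_t(w_t-\bar w)^2,\\
\chi=\sum_{i=0}^T\cos\Big(\frac{i\pi}{2T+2}\Big)(\Pi_{V_i}-\Pi_{V_{i-1}}),\qquad
Q=\bar w^2+\chi\Sigma\chi .
\end{gathered}\tag{4}
$$
Thus $Q$ averages the square roots and then restores their covariance on the older part of the Krylov space.

**Parameters:** Given $\Delta$, we set
$$
\begin{gathered}
\delta=\frac{\Delta}{128},\quad H=G+\sqrt{2L\Delta}+\Delta,\quad \rho=\frac{\delta}{\sqrt{2L\Delta}},\quad r=\lceil\rho^{-2}\rceil,\quad\gamma=\frac{\delta^2}{16H^2r},\\
\ell=\log(1+1/\gamma),\quad K=\big\lceil(186\ell/\rho)^{2/3}\big\rceil,\quad\beta=\frac{K\delta}{\ell},\quad W_{\rm in}=\frac K{128},\quad\mu_0=\frac{\rho\sqrt K}{3},\\
J=\Big\lceil\sqrt{16L/(\beta W_{\rm in})}\Big\rceil,\qquad T=J\Big\lceil\sqrt{40H/\beta}\,/J\Big\rceil .
\end{gathered}\tag{5}
$$
Optimality of $X^*$ gives $D_f(X_0,X^*)\le\Delta$. By (2),
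$$
\|C-\nabla f(X^*)\|_F\le\sqrt{2L\Delta},\tag{6}
$$
so $\|C\|\le H$, as Lemma 1 requires.

---

**Algorithm 1: One stage of the Krylov sliding method (KS)**

**Input:** $X_0\in P$ and $\Delta>0$.

1. Set the parameters (5). Apply Lemma 1 to $C=\nabla f(X_0)$.
2. Set $V=U$, $Z=0$, $W=W_{\rm in}$ and $S=S'=W_{\rm in}X_0$.
3. Repeat $2K$ times:
   - $(\bar Z,Z^+,Q,\mu,V)\leftarrow\mathrm{Window}(S,W,Z,V)$.
   - $\theta=\mu_0/\max\{\mu,\mu_0\}$.
   - $W\leftarrow W+\theta$, $\ S\leftarrow S+\theta\bar Z$, $\ S'\leftarrow S'+\theta Q$, $\ Z\leftarrow(1-\theta)Z+\theta Z^+$.

**Output:** $X^+=X'+(1-\operatorname{tr}X')\Pi_U/r$, where $X'=S'/W$.

**procedure** $\mathrm{Window}(S,W,Z,V)$

1. Set $V_0=V$ and $V_i=V_{i-1}+AV_{i-1}$ for $i=1,\dots,T$.
2. Set $Z_0=\bar Z_0=Z$, $S_0=S$ and $W_0=W$.
3. For $j=1,\dots,J$:
   - Set $W_j=W_{j-1}+a_j$ and $Y_j=(S_{j-1}+a_j\bar Z_{j-1})/W_j$.
   - Obtain $E_j$ from Lemma 2 at $Y_j$.
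   - For $t\in I_j$ in order, set $A_t=A[V_{T+t-1}]$, $\ V_{T+t}=V_{T+t-1}+AV_{T+t-1}+\operatorname{range}E_j$, and
$$
Z_t=\operatorname*{argmin}_{X\in\bar P}\Big\{\omega_t\langle A_t+B+E_j,X\rangle+\beta\Big[\mathcal D(X,Z_{t-1})+\frac{\omega_t}{a_j}\mathcal D(X,\bar Z_{j-1})+\omega_t\mathcal D(X,Z)\Big]\Big\}.
$$
   - Set $\bar Z_j=\sum_{t\in I_j}\omega_tZ_t/a_j$ and $S_j=S_{j-1}+a_j\bar Z_j$.
4. Set $\bar Z=\sum_t\omega_tZ_t$, $\ Z^+=(Z_T+\bar Z_J+\bar Z)/3$, and $\mu=\sum_t[\mathcal D(Z_t,Z_{t-1})+\omega_t\mathcal D(Z_t,Z)]$.
5. Compute $Q$ by (4) and **return** $(\bar Z,Z^+,Q,\mu,V_{2T})$.

---

The iterate $Z_t$ is supported on $V_{T+t}$ and is obtained from an eigendecomposition on that subspace (Appendix A.2).

## 3 Convergence Analysis

In Propositions 3–5, we assume that every call to Lemmas 1 and 2 succeeds. Define
$$
h(X)=f(X)+\lambda(1-\operatorname{tr}X)-\langle A,X\rangle,\qquad\Phi(S,W)=W\,h(S/W).
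$$
The function $h$ is convex and $L$-smooth, its gradient is $B+\nabla f-C$, and $f=h+\langle A,\cdot\rangle$ on $P$. The *model cost* of a window is $\mathcal M=\sum_t\omega_t\langle A_t,Z_t\rangle$.

Our first result is an accelerated descent inequality with the model cost in place of the true cost. Its proof is in Appendix A.3.

**Proposition 3.** *Every window satisfies*
$$
\Phi(S+\bar Z,W+1)-\Phi(S,W)+\mathcal M+\beta\mu\le f^*+2\delta+3\beta\big[\mathcal D(X^*,Z)-\mathcal D(X^*,Z^+)\big].
$$

For the plain average $\bar Z$, a direct estimate of the excess of the true cost over $\mathcal M$ has order $\|A\|\mu/T$. Rounding gains a second factor of $T$. The proof is in Appendix A.4.

**Proposition 4.** *Every window satisfies $Q\in\bar P$ and*
$$
\langle A,Q\rangle\le\mathcal M+\frac{4\|A\|}{T^2}\mu .
$$
*Moreover, $Q-\bar Z=R+R'$, where $R$ is supported on $V_{2T}$ and*
$$
\Pi_{V_0}R\,\Pi_{V_0}=0,\qquad\|R\|_F\le2\mu,\qquad\|R'\|_F\le2\sqrt\gamma .
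$$

The exponent $1/6$ comes from this proposition. After damping, each window has movement $\theta\mu=\tilde O(1/K)$, so its rounding shifts the final average by $\tilde O(K^{-2})$. The matrices $R$ of different windows are orthogonal, so the total shift is only $\tilde O(K^{-3/2})$. Up to logarithms, we therefore need
$$
\frac L{K^3}\lesssim\Delta\qquad\text{and}\qquad\frac H{KT^2}\lesssim\Delta,\tag{7}
$$
which allows $KT\approx(L/\Delta)^{1/6}\sqrt{H/\Delta}$. The precise statements follow. They are proved in Appendices A.5 and A.6.

**Proposition 5.** *If $f(X_0)-f^*\le\Delta$, then Algorithm 1 returns $X^+\in P$ with $f(X^+)-f^*\le\Delta/2$.*

**Theorem 6.** *Let $0<\epsilon\le L$, $G\ge0$ and $p\in(0,1/2)$ be given. There is a randomized algorithm that, for every instance of (1), returns $X\in P$ with $f(X)-f^*\le\epsilon$ with probability at least $1-p$. It uses $\tilde O(N(\epsilon))$ rounds of width $\tilde O((L/\epsilon)^{5/2})$, and it queries the gradient at $\tilde O(\sqrt{L/\epsilon})$ distinct points.*

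Quadratic penalties make $L$ large and leave $G$ bounded. The first term of $N(\epsilon)$ then dominates, which gives the next result (Appendix A.7).

**Corollary 7.** *Consider a feasible program $v^*=\min\{\langle C_0,X\rangle:\mathcal AX=y,\ X\in P\}$ with a Lagrange multiplier of Euclidean norm at most $\eta>0$. Let $\|\mathcal A\|$ be the operator norm from the Frobenius norm to the Euclidean norm, and let $\Lambda=\|C_0\|+\eta\|\mathcal A\|\ge\epsilon$. Given $\eta$ and $\Lambda$, one can find with probability at least $1-p$ a point $X\in P$ with*
$$
\langle C_0,X\rangle\le v^*+\epsilon,\qquad\|\mathcal AX-y\|\le3\epsilon/\eta .
$$
*This takes $\tilde O(\Lambda/\epsilon)$ rounds, each with $\tilde O((\Lambda/\epsilon)^5)$ products of the form $\big(C_0+\frac{\eta^2}{\epsilon}\mathcal A^*(\mathcal AY-y)\big)v$.*

## 4 A Matching Lower Bound

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $G\ge0$, $0<\epsilon\le cL$ and $b\ge1$. There is a dimension $n$, bounded by a polynomial in $b$ and $(L+G)/\epsilon$, such that every randomized algorithm of width $b$ with at most $cN(\epsilon)$ rounds has error greater than $\epsilon$, with probability at least $3/4$, on some instance of (1).*

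The main construction consists of $K$ paths, each with $3d$ vertices. The linear part of $f$ is a multiple of their Laplacian, so an algorithm needs about $d$ rounds to cross one path. Smooth penalties tie the end of each path to the start of the next.

If the algorithm has not reached the end of the last path, the mass of its output must fall to nearly zero along the way. For a vector variable, a gradual fall has a quadratic cost. For a positive semidefinite variable, one more penalty makes the cost linear. If $s$ and $t$ represent the two ends of a path, then
$$
s^\top Xs-t^\top Xt=(s-t)^\top X(s-t)+2(s^\top Xt-t^\top Xt).\tag{8}
$$
We penalize the last term, and the Laplacian charges the first term on the right linearly. The resulting error has order $\min\{L/K^3,\ G/(Kd^2)\}$, which matches (7). The full proof is in Appendix A.8.

**Remark 9.** The proof also allows the oracle to reveal $D_f(X,Y)$ and the entire matrix $\nabla f(X)-\nabla f(Y)$ for all queried points $X,Y$. The theorem therefore covers stepsizes based on local Lipschitz estimates, such as those of Takahashi (2026), when the LMO is implemented by products with the gradient.

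## 5 Conclusion

We determined, up to logarithms, the number of rounds needed for Frobenius-smooth convex minimization over the spectrahedron, in high dimension and at polynomial width. Running the optimization method and the Krylov process together improves on nesting them. Positive semidefiniteness nevertheless limits the rate to $k^{-3/2}$ for fixed $L,G>0$.

**Limitations and future work:** The results are theoretical, and we report no experiments. The width of KS is not optimized, and our bound on its total number of products exceeds that of the conditional gradient method. The trade-off between width and rounds remains open. KS also requires $L$ and $G$. Our upper bound does not cover functions that are smooth only in the nuclear norm.

## A Proofs of Theoretical Results

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$, and let $\mathcal K$ be the column span of $\Omega,C\Omega,\dots,C^q\Omega$. After $q+1$ rounds, $C$ is known on $\mathcal K$. Let $\tilde c_1\le\dots\le\tilde c_r$ be the $r$ smallest eigenvalues of the compression of $C$ to $\mathcal K$, and let $U$ be spanned by corresponding eigenvectors. With $\Pi=\Pi_{\mathcal K}$, set
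$$
\tilde C=\Pi C\Pi+H(I-\Pi),\quad\lambda'=\tilde c_r-3\delta,\quad\lambda=\lambda'-\delta,\quad B=-(\lambda'I-\tilde C)_+ .
$$
Then $B$ is supported on $U$, $\|B\|\le2H$, and $\|A\|\le4H+4\delta\le5H$. Also $\langle A+B,\Pi_U/r\rangle\le\tilde c_r-\lambda=4\delta$. It remains to show that $A\succeq0$.

Work in an eigenbasis $u_1,\dots,u_n$ of $C$, with eigenvalues $c_1\le\dots\le c_n$. Let $\Omega_1$ consist of the first $r$ rows of $\Omega$ and $\Omega_2$ of the others, and put $F=\Omega_2\Omega_1^{-1}$. The norm of a column of $\Omega_1^{-1}$ is the reciprocal of the distance from one row of $\Omega_1$ to the span of the others. Hence each entry of $F$ is standard Cauchy. A union bound gives $\|F\|_F\le n^3/p$ with probability at least $1-p$. We assume this event.

Put $\eta=\delta/(8H)$ and let $\mathsf T_q$ be the Chebyshev polynomial. Since $\mathsf T_q(1+x)\ge\frac12(1+\sqrt{2x})^q$, some $q$ of the stated order gives
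$$
\Gamma:=\mathsf T_q(1+\delta/H)\ge n^3/(p\eta).
$$
For $a\ge-H$, the polynomial $\pi_a(x)=\mathsf T_q(1+(a-x)/H)$ has modulus at most $1$ at eigenvalues $c_i\ge a$, and it is at least $\Gamma$ for $x\le a-\delta$. For every $z\in\mathbb R^r$, the space $\mathcal K$ contains $x_a(z):=\pi_a(C)\binom{z}{Fz}$.

First take $a=c_{r+1}+\delta$. Then $\|x_a(z)\|\ge\Gamma\|z\|$, and the component of $x_a(z)$ on eigenvalues above $a$ has norm at most $\eta\|x_a(z)\|$. These vectors form an $r$-dimensional space on which the Rayleigh quotient is at most $a+2H\eta^2\le c_{r+1}+2\delta$. By the Courant–Fischer theorem, $\lambda'\le c_{r+1}-\delta$.

Next take $a=c_{r+1}$ and let $\mathcal I=\{i:c_i<\lambda'\}\subseteq\{1,\dots,r\}$. For $i\in\mathcal I$, the vector $x_a(e_i)/\pi_a(c_i)$ is within $\|Fe_i\|/\Gamma$ of $u_i$. Thus $\eta_i:=\|(I-\Pi)u_i\|$ satisfies $\sum_{i\in\mathcal I}\eta_i^2\le\eta^2$. We have $\|\tilde C-C\|\le2H$ and
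$$
(\tilde C-C)\Pi u_i=-(I-\Pi)\big(c_iu_i-C(I-\Pi)u_i\big),
$$
so $\|\tilde Cu_i-c_iu_i\|\le4H\eta_i$.

Let $M=(\lambda'I-\tilde C)_+-(\lambda'I-C)_+$. The function $(\lambda'-x)_+$ is $1$-Lipschitz, so expanding $u_i$ in an eigenbasis of $\tilde C$ gives $\|Mu_i\|\le4H\eta_i$. Let $\Pi'$ project onto the span of $\{u_i\}_{i\in\mathcal I}$. Then $\|M\Pi'\|\le4H\eta=\delta/2$, while $(I-\Pi')M(I-\Pi')\succeq0$. It follows that $M\succeq-\delta I$, and therefore $A=(C-\lambda'I)_++M+\delta I\succeq0$. ∎

*Proof of Lemma 2.* The matrix $M=\nabla f(Y)-C$ has $\|M\|_F\le\sqrt2L$, and a product with it costs two queries. We use Theorem 10.6 of Halko et al. (2011). For $k,k'\ge2$ with $k+k'\le n$ and a standard Gaussian $\Omega\in\mathbb R^{n\times(k+k')}$, it states that the projector $\Pi$ onto the range of $M\Omega$ satisfies
$$
\mathbb E\|(I-\Pi)M\|\le\Big(1+\sqrt{\tfrac k{k'-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{k+k'}}{k'}\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2},
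$$
where $\sigma_i$ are the singular values of $M$.

For $k'=k+1$, the right side is at most $6\|M\|_F/\sqrt k$. This is at most $\delta/2$ for $k=2+\lceil288L^2/\delta^2\rceil$. If $2k+1>n$, we read $M$ entirely. Otherwise we join $\lceil\log_2(1/p)\rceil$ independent samples, and Markov's inequality gives $\|(I-\Pi)M\|\le\delta$ with probability at least $1-p$. A second round computes $M\Pi$. The matrix $E=\Pi M+M\Pi-\Pi M\Pi$ satisfies $M-E=(I-\Pi)M(I-\Pi)$. ∎

### A.2 Properties of the Shifted Entropy

We have $\nabla\psi(Z)=\log(I+Z/\gamma)$ and
$$
\mathcal D(X,Z)=\langle X+\gamma I,\ \log(X+\gamma I)-\log(Z+\gamma I)\rangle-\operatorname{tr}X+\operatorname{tr}Z .
$$
This is convex in $Z$ because the logarithm is operator concave. The inequality $\gamma\log(1+x/\gamma)\le x$ gives $\mathcal D(X^*,0)\le\ell$.

Let $X,Z\in\bar P$, and let $(x_i,u_i)$ and $(z_j,v_j)$ be the eigenpairs of $X+\gamma I$ and $Z+\gamma I$. Then
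$$
\mathcal D(X,Z)=\sum_{i,j}(u_i^\top v_j)^2\big(x_i\log(x_i/z_j)-x_i+z_j\big).
$$
For $x,z\in(0,2]$, we have $x\log(x/z)-x+z\ge(\sqrt x-\sqrt z)^2\ge(x-z)^2/8$. Hence
$$
\mathcal D(X,Z)\ge\|w(X)-w(Z)\|_F^2\ge\tfrac18\|X-Z\|_F^2.\tag{9}
$$
The matrix $w(Z)$ is positive semidefinite, has the same range as $Z$, and satisfies
$$
w(Z)^2=Z-2\sqrt\gamma\,w(Z)\preceq Z,\qquad\|w(Z)\|_F\le1.\tag{10}
$$

Up to an additive constant and a positive factor, the objective defining $Z_t$ is $\psi(X)-\langle M,X\rangle$. Here $M$ is a linear combination of $A_t+B+E_j$ and the values of $\nabla\psi$ at the three centers. By the optimality conditions,
$$
Z_t=\gamma\big(e^{M-\nu I}-I\big)_+,
$$
where $\nu\ge0$ is the smallest value for which the trace is at most one. This matrix vanishes on $\ker M$. By induction, the input $Z$ of each window is supported on $V_0$, and $Z_t$ is supported on $V_{T+t}$. All of $S/W$, $Z$ and $Y_j$ are convex combinations of points of $\bar P$, so every query is admissible.

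### A.3 Proof of Proposition 3

Fix a block $j$. We have $S_j/W_j-Y_j=a_j(\bar Z_j-\bar Z_{j-1})/W_j$. Apply smoothness of $h$ at $Y_j$, and bound the linearization at $Y_j$ by $h$ at the points $S_{j-1}/W_{j-1}$ and $X^*$. This gives
$$
\begin{aligned}
\Phi(S_j,W_j)\le{}&\Phi(S_{j-1},W_{j-1})+a_jh(X^*)\\
&+\sum_{t\in I_j}\omega_t\langle\nabla h(Y_j),Z_t-X^*\rangle+\frac{La_j^2}{2W_j}\|\bar Z_j-\bar Z_{j-1}\|_F^2 .
\end{aligned}
$$
By Jensen's inequality, (9) and $16L/(J^2W_{\rm in})\le\beta$, the last term is at most $\beta\xi_j$, where
$$
\xi_j:=\sum_{t\in I_j}\frac{\omega_t}{a_j}\mathcal D(Z_t,\bar Z_{j-1}).
$$

Put $g_t=A_t+B+E_j$ for $t\in I_j$. Since $A_t\preceq A$ and $\|\nabla h(Y_j)-B-E_j\|\le\delta$,
$$
\langle\nabla h(Y_j),Z_t-X^*\rangle+\langle A_t,Z_t\rangle\le\langle A,X^*\rangle+\langle g_t,Z_t-X^*\rangle+2\delta .
$$
We sum over the blocks and use $\sum_t\omega_t=1$ and $h(X^*)+\langle A,X^*\rangle=f^*$ to obtain
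$$
\Phi(S+\bar Z,W+1)-\Phi(S,W)+\mathcal M\le f^*+2\delta+\sum_t\omega_t\langle g_t,Z_t-X^*\rangle+\beta\sum_j\xi_j.\tag{11}
$$

Write $d=\mathcal D(X^*,\cdot)$. Optimality of $Z_t$ and the three-point identity for Bregman divergences give
$$
\begin{aligned}
\frac{\omega_t}\beta\langle g_t,Z_t-X^*\rangle\le{}&d(Z_{t-1})-d(Z_t)-\mathcal D(Z_t,Z_{t-1})\\
&+\frac{\omega_t}{a_j}\big[d(\bar Z_{j-1})-d(Z_t)-\mathcal D(Z_t,\bar Z_{j-1})\big]\\
&+\omega_t\big[d(Z)-d(Z_t)-\mathcal D(Z_t,Z)\big].
\end{aligned}
$$
Sum over $t$. By convexity of $d$, the terms involving $d$ in the three lines total at most $d(Z)-d(Z_T)$, $d(Z)-d(\bar Z_J)$ and $d(Z)-d(\bar Z)$, respectively. Their sum is at most $3d(Z)-3d(Z^+)$. The remaining terms total $-\mu-\sum_j\xi_j$. Substituting into (11) proves the claim. ∎

### A.4 Proof of Proposition 4

We have $\bar w^2+\Sigma=\sum_t\omega_tw_t^2$. The mean minimizes the average squared distance, so $\operatorname{tr}\Sigma\le\sum_t\omega_t\|w_t-w_0\|_F^2$. By (9),
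$$
\operatorname{tr}\Sigma+\sum_t\|w_t-w_{t-1}\|_F^2\le\mu.\tag{12}
$$
Since $\|\chi\|\le1$, (10) gives $Q\in\bar P$. It also gives $Q-\bar Z=R+R'$ with
$$
R=\chi\Sigma\chi-\Sigma,\qquad R'=-2\sqrt\gamma\,\bar w .
$$
The norm bounds follow from (10) and (12). The matrix $R$ is supported on $V_{2T}$, and $\chi\Pi_{V_0}=\Pi_{V_0}$ gives $\Pi_{V_0}R\,\Pi_{V_0}=0$. It remains to bound the cost of the two parts of $Q$.

*The mean.* Put $A_{T+1}=A[V_{2T}]$ and define the seminorms $|x|_t=\|(A_{t+1}-A_t)^{1/2}x\|_F$. By (3), $A_{t+1}-A_t$ vanishes on $V_{T+t-1}$ and has norm at most $\|A\|$. In particular, $|w_s|_t=0$ for $s<t$. With $\tau_t=\sum_{s\le t}\omega_s$, Jensen's inequality gives
$$
|\bar w|_t^2=\Big|\tau_t\cdot\frac{\omega_t}{\tau_t}(w_t-w_{t-1})+\sum_{s>t}\omega_sw_s\Big|_t^2\le\frac{\omega_t^2}{\tau_t}\|A\|\,\|w_t-w_{t-1}\|_F^2+\sum_{s>t}\omega_s|w_s|_t^2 .
$$
Here $\omega_t^2/\tau_t\le4/T^2$. Summing over $t$ and using $A_{T+1}\bar w=A\bar w$, we get
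$$
\langle A-A_1,\bar w^2\rangle\le\sum_s\omega_s\langle A_s-A_1,w_s^2\rangle+\frac{4\|A\|}{T^2}\sum_t\|w_t-w_{t-1}\|_F^2.\tag{13}
$$

*The covariance.* This step is a discrete form of the IMS localization formula (Simon, 1983). Let $P_i=\Pi_{V_i}-\Pi_{V_{i-1}}$ for $0\le i\le T$, and let $P_{T+1}=I-\Pi_{V_T}$. For $i<T$, we have $A_1V_i=AV_i\subseteq V_{i+1}$. Hence $P_iA_1P_{i'}=0$ whenever $|i-i'|\ge2$.

Put $\varphi=\pi/(2T+2)$ and $\chi'=\sum_{i=0}^{T+1}\sin(i\varphi)P_i$. Then
$$
\chi A_1\chi+\chi'A_1\chi'=\sum_{i,i'}\cos((i-i')\varphi)P_iA_1P_{i'}=(\cos\varphi)A_1+(1-\cos\varphi)\sum_iP_iA_1P_i .
$$
The range of $\chi$ lies in $V_T$, so $\chi A\chi=\chi A_1\chi$. Since $A_1\succeq0$ and $1-\cos\varphi\le2/T^2$,
$$
\chi A\chi\preceq A_1+\frac{2\|A\|}{T^2}I.\tag{14}
$$

Finally, $\langle A,Q\rangle=\langle A-A_1,\bar w^2\rangle+\langle A_1,\bar w^2\rangle+\langle\chi A\chi,\Sigma\rangle$. We insert (13) and (14). The terms with $A_1$ cancel, and (12) gives
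$$
\langle A,Q\rangle\le\sum_s\omega_s\langle A_s,w_s^2\rangle+\frac{4\|A\|}{T^2}\mu .
$$
The sum is at most $\mathcal M$ because $w_s^2\preceq Z_s$. ∎

### A.5 Proof of Proposition 5

Index the windows by $k=1,\dots,2K$. Let $W,S,S'$ denote the final values and put $\bar X=S/W$. Note that $W\le3K$. Since $X'\in\bar P$, we have $X^+\in P$.

*Summing the windows.* The perspective function $\Phi$ is jointly convex, and $\mathcal D(X^*,\cdot)$ is convex. By Proposition 3, the damped update of window $k$ therefore increases $\Phi(S,W)+3\beta\mathcal D(X^*,Z)$ by at most
$$
\theta_k(f^*+2\delta-\mathcal M_k-\beta\mu_k).
$$
Proposition 4 and $T^2\ge40H/\beta$ give $\mathcal M_k\ge\langle A,Q_k\rangle-\beta\mu_k/2$. We also have
$$
W_{\rm in}\big(h(X_0)+\langle A,X_0\rangle-f^*\big)\le K\delta,\qquad3\beta\,\mathcal D(X^*,0)\le3K\delta .
$$
Summing over $k$ yields
$$
W\big(h(\bar X)+\langle A,X'\rangle-f^*\big)+\frac\beta2\sum_k\theta_k\mu_k\le4K\delta+2W\delta\le10K\delta.\tag{15}
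$$

*The rounding error.* We have $W(X'-\bar X)=\sum_k\theta_k(R_k+R_k')$. The matrices $B,R_1,\dots,R_{k-1}$ are supported on the subspace $V_0$ of window $k$, so they are orthogonal to $R_k$. Since $\theta_k\mu_k\le\mu_0$,
$$
\Big\|\sum_k\theta_kR_k\Big\|_F\le2\mu_0\sqrt{2K}\le K\rho,\qquad\langle B,X'-\bar X\rangle\le2H\sqrt r\cdot2\sqrt\gamma=\delta .
$$
Using $2\sqrt\gamma\le\rho/2$ and $\|\Pi_U/r\|_F\le\rho$, we obtain
$$
\|X^+-\bar X\|_F\le\Big(\frac KW+\frac32\Big)\rho.\tag{16}
$$

*Returning to $f$.* From $C=\lambda I+A+B$ and Lemma 1,
$$
\begin{aligned}
f(\bar X)+\langle C,X^+-\bar X\rangle&=h(\bar X)+\langle A,X'\rangle+\langle B,X'-\bar X\rangle+(1-\operatorname{tr}X')\langle A+B,\Pi_U/r\rangle\\
&\le h(\bar X)+\langle A,X'\rangle+5\delta .
\end{aligned}
$$
Define
$$
\mathcal E:=f(\bar X)+\langle\nabla f(X^*),X^+-\bar X\rangle-f^*=\langle\nabla f(X^*),X^+-X^*\rangle+D_f(\bar X,X^*).
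$$
Both terms on the right are nonnegative. By (6) and (16), replacing $C$ by $\nabla f(X^*)$ in the previous display costs at most $(K/W+3/2)\delta$. Together with (15), this gives
$$
W\mathcal E+\frac\beta2\sum_k\theta_k\mu_k\le31K\delta.\tag{17}
$$

A window with $\theta_k<1$ has $\theta_k\mu_k=\mu_0$. By (17), the number of such windows is at most $62\ell/\mu_0=186\ell/(\rho\sqrt K)\le K$. Hence $W\ge K$, so $\mathcal E\le31\delta$ and $\|X^+-\bar X\|_F\le5\rho/2$.

The function $D_f(\cdot,X^*)$ is $L$-smooth. By (2) and Young's inequality,
$$
D_f(X^+,X^*)\le2D_f(\bar X,X^*)+L\|X^+-\bar X\|_F^2 .
$$
Therefore $f(X^+)-f^*\le2\mathcal E+\frac{25}4L\rho^2\le63\delta<\Delta/2$. ∎

### A.6 Proof of Theorem 6

Suppose first that $n\le\lceil2^{15}L/\epsilon\rceil$. Then one round reads an entire gradient, and an accelerated projected gradient method with feasible queries (Tseng, 2008) proves the claim.

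Otherwise, start from any rank-one point of $P$. By smoothness, its error is at most $2G+L$. Run Algorithm 1 with $\Delta=(2G+L)2^{-i}$ for $i=0,1,\dots$ as long as $\Delta>\epsilon$, passing each output to the next stage. Every stage has $r<n$. The number of calls to Lemmas 1 and 2 is fixed in advance, and we divide $p$ equally among them. Each call uses fresh randomness, so Proposition 5 and a union bound give the accuracy claim.

There are logarithmically many stages. Fix one and put $\kappa=1+L/\Delta\le2L/\epsilon$. From (5),
$$
K=\tilde O(\kappa^{1/3}),\qquad KJ=\tilde O(\kappa^{1/2}),\qquad KT\le KJ+\sqrt{40KH\ell/\delta}.
$$
The stage queries $2KJ+1$ points. Lemma 1 takes $\tilde O(\sqrt{H/\Delta})$ rounds, and each window takes $2T+2J\le4T$ rounds. Since $H/\Delta\le G/\Delta+3\sqrt\kappa$, the total is
$$
\tilde O\big(\kappa^{1/2}+\kappa^{1/6}\sqrt{G/\Delta}+\kappa^{5/12}\big)=\tilde O(N(\epsilon)).
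$$

A Krylov round multiplies $C$ only by the directions added in the previous step. Their number is initially $r$. It grows only when some $E_j$ is added, and then by at most $s=\tilde O(\kappa^2)$. The width is therefore at most $r+2KJs=\tilde O(\kappa^{5/2})$. ∎

### A.7 Proof of Corollary 7

Let $f(X)=\langle C_0,X\rangle+\frac{\eta^2}{2\epsilon}\|\mathcal AX-y\|^2$, so that $f^*\le v^*$. Put $x=\eta\|\mathcal AX-y\|/\epsilon$. The multiplier gives $\langle C_0,X\rangle\ge v^*-\epsilon x$ on $P$, and hence
$$
f(X)\ge v^*+\epsilon(x^2/2-x).
$$
At a minimizer of $f$, this forces $x\le2$, so $\|\nabla f(X^*)\|\le2\Lambda$. Apply Theorem 6 with $L=\Lambda^2/\epsilon$ and $G=2\Lambda$, for which $N(\epsilon)=O(\Lambda/\epsilon)$. The output has $f(X)\le v^*+\epsilon$. This gives the objective bound, and it also gives $x\le1+\sqrt3<3$. ∎

### A.8 Proof of Theorem 8

The symbols in this proof are independent of those in Algorithm 1.

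A *chain of length $k\ge1$* consists of a matrix $A\in\mathbb S^M$, residuals $u_j(X)=\langle B_j,X\rangle-y_j$, and subspaces $F_0\subseteq\dots\subseteq F_k\subseteq\mathbb R^M$, with three properties:

- **(a)** $0\preceq A\preceq GI$, and $\sum_j\langle B_j,X\rangle^2\le4\|X\|_F^2$ for all $X$.
- **(b)** Some $X\succeq0$ of unit trace has $\langle A,X\rangle=0$ and all $u_j(X)=0$.
- **(c)** For each $i<k$, we have $AF_i\subseteq F_{i+1}$. For each such $i$ and each $j$, either $B_j$ is supported on $F_{i+1}$, or $y_j=0$ and $\Pi_{F_i}B_j\Pi_{F_i}=0$.

For $\zeta\in(0,1]$, define
$$
\begin{gathered}
g(X)=\frac L8\sum_j\big(|u_j(X)|-\zeta\big)_+^2,\\
\mathcal X_i=\big\{X\succeq0:\ \operatorname{tr}X\le1,\ \langle I-\Pi_{F_i},X\rangle\le\zeta^2/8\big\}.
\end{gathered}
$$

We hide the chain among many copies of $A$. The flat region of the penalties follows Woodworth and Srebro (2016). The use of high multiplicity and a random rotation follows the block Krylov reduction of Chewi et al. (2023).

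Let $m=\lceil192(kbM/\zeta)^2\rceil$ and $n=Mm$, and identify $\mathbb R^n$ with $\mathbb R^M\otimes\mathbb R^m$. For $X\in\mathbb S^n$, let $[X]\in\mathbb S^M$ be its compression to $\mathbb R^M\otimes e_1$. For an orthogonal matrix $O$, set
$$
f_O(X)=\langle A\otimes I,O^\top XO\rangle+g([O^\top XO]).
$$
By (a) and (b), $f_O$ is convex and $L$-smooth, its minimum on $P$ is $0$, and its gradient at a minimizer has spectral norm at most $G$.

**Lemma 10.** *Let $O$ be Haar distributed. With probability at least $3/4$, the output $\hat X$ of a $k$-round algorithm of width $b$ on $f_O$ satisfies*
$$
f_O(\hat X)\ge\min_{X\in\mathcal X_k}\{\langle A,X\rangle+g(X)\}.
$$

*Proof.* Consider a modified oracle that, in round $i+1$, drops every penalty whose $B_j$ is not supported on $F_{i+1}$. We run the algorithm against this oracle and sample $O$ gradually.

Suppose that $O$ is uniform among the orthogonal maps extending a given isometry on a subspace $\mathcal S$. For a unit vector $x\perp\mathcal S$, the image $Ox$ is uniform on the unit sphere of $(O\mathcal S)^\perp$. For a unit vector $v\perp O\mathcal S$, the preimage $O^\top v$ is uniform on the unit sphere of $\mathcal S^\perp$. Given either one, $O$ is again uniform among the extensions. We may therefore sample images and preimages adaptively and complete $O$ uniformly at the end. The result is Haar distributed and independent of the algorithm's random bits. At every moment, given the history, it is uniform among the extensions of its sampled part.

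After $i$ rounds, $O$ has been sampled on
$$
\mathcal S=F_i\otimes e_1+\mathbb R^M\otimes\Xi,
$$
where $\Xi\subseteq\mathbb R^m$ is initially $\{0\}$. We treat the vectors $v$ of round $i+1$ one at a time. If $v\notin O\mathcal S$, draw a fresh standard Gaussian $M\times m$ matrix. Its normalized projection onto $\mathcal S^\perp$ serves as the preimage of the normalized projection of $v$ onto $(O\mathcal S)^\perp$. Add the rows of this Gaussian matrix to $\Xi$, and sample $O$ on the rest of the enlarged $\mathcal S$. At the end of the round, replace $F_i$ by $F_{i+1}$ and extend $O$ again.

Every $O^\top v$ of this round lies in $F_i\otimes e_1+\mathbb R^M\otimes\Xi$. By (c), $(A\otimes I)O^\top v$ lies in the new $\mathcal S$. The retained penalties depend only on the restriction of $O$ to $F_{i+1}\otimes e_1$. Thus the sampled part of $O$ determines all answers. It also determines the full gradients and values of the retained penalties, which will justify Remark 9.

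Now let $X\in\bar P$ be chosen after $i$ rounds, either as a query point or, for $i=k$, as the output. Let $x=z\otimes e_1$ for a unit vector $z\perp F_i$. The orthogonal decomposition
$$
\mathcal S=\big(F_i\otimes(\Xi+\mathbb Re_1)\big)\oplus\big(F_i^\perp\otimes\Xi\big)
$$
gives $\|\Pi_{\mathcal S}x\|=\|\Pi_\Xi e_1\|$. Given the history, the component of $Ox$ orthogonal to $O\mathcal S$ is spherically symmetric. Hence
$$
\mathbb E\big[(Ox)^\top X(Ox)\mid\text{history}\big]\le\|\Pi_\Xi e_1\|^2+\frac1{n-\dim\mathcal S}.
$$
The space $\Xi$ lies in the span of the rows of $kb$ independent Gaussian matrices. So $\mathbb E\|\Pi_\Xi e_1\|^2\le kbM/m$ and $\dim\mathcal S\le n/2$. Summing over an orthonormal basis of $F_i^\perp$,
$$
\mathbb E\big\langle I-\Pi_{F_i},[O^\top XO]\big\rangle\le3kbM^2/m .
$$
There are at most $kb+1$ such matrices $X$. By Markov's inequality and the choice of $m$, with probability at least $3/4$ each of them satisfies $[O^\top XO]\in\mathcal X_i$ for its own index $i$.

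For $Y\in\mathcal X_i$, we have
$$
\|Y-\Pi_{F_i}Y\Pi_{F_i}\|_F^2\le2\|(I-\Pi_{F_i})Y\|_F^2\le\zeta^2/4 .
$$
Property (a) gives $\|B_j\|_F\le2$, so by (c) every dropped residual has $|u_j(Y)|\le\zeta$. On the event above, the dropped penalties thus have zero value and zero gradient at the points where they were dropped. The run then coincides with the run against the true oracle.

Finally, $A\succeq0$ gives $f_O(\hat X)\ge\langle A,Y\rangle+g(Y)$ for $Y=[O^\top\hat XO]\in\mathcal X_k$. ∎

**A chain for the first term.** This is the classical chain for smooth optimization, placed in one row of $X$. Let $K\ge2$, index the coordinates by $0,\dots,K$, and set
$$
A=0,\quad\alpha=\frac1{2\sqrt K},\quad\zeta=\frac\alpha{4K},\quad u_1=X_{01}-\alpha,\quad u_j=X_{0j}-X_{0,j-1}\quad(2\le j\le K).
$$
With $F_i=\operatorname{span}(e_0,\dots,e_i)$, this is a chain of length $K-1$. Property (b) holds for $X=xx^\top$ with $x_0=1/\sqrt2$ and $x_j=1/\sqrt{2K}$.

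On $\mathcal X_{K-1}$, we have $|X_{0K}|\le\zeta$. Hence $\sum_j(|u_j|-\zeta)_+\ge\alpha-(K+1)\zeta\ge\alpha/2$. By the Cauchy–Schwarz inequality,
$$
g(X)\ge\frac L{128K^2}.\tag{18}
$$

**A chain for the second term.** Let $K,d\ge1$. Take $K$ disjoint paths with $3d$ vertices each, so that $M=3Kd$. Let $A$ be $G/4$ times their graph Laplacian. Let $s_j$ and $t_j$ be the unit-norm indicator vectors of the first $d$ and the last $d$ vertices of path $j$. Put $\alpha=1/(3K)$ and $\zeta=\alpha/(8K)$. The $2K$ residuals are
$$
u_j=s_j^\top Xs_j-t_{j-1}^\top Xt_{j-1},\qquad u_j'=s_j^\top Xt_j-t_j^\top Xt_j\qquad(1\le j\le K),
$$
where $t_0^\top Xt_0$ stands for the constant $\alpha$.

Property (a) holds because the Laplacian has norm at most $4$ and the vectors $s_j,t_j$ are orthonormal. Property (b) holds for $X=\mathbf 1\mathbf 1^\top/M$.

For $i=(j-1)(d+2)+l$ with $0\le l\le d+1$, let $F_i$ be spanned by the vertices of paths $1,\dots,j-1$ and the first $d+l$ vertices of path $j$. Clearly $AF_i\subseteq F_{i+1}$. The rest of (c) follows from three observations:

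- The residuals $u_1,\dots,u_j$ and $u_1',\dots,u_{j-1}'$ have matrices supported on $F_i$.
- If $l\le d$, the matrices of all other residuals have zero compression to $F_i$.
- If $l=d+1$, the only exceptions are $u_j'$ and $u_{j+1}$, whose matrices are supported on $F_{i+1}$.

We use this chain with length $k=Kd$. Since $Kd\le(K-1)(d+2)+d$, we have $t_K\perp F_k$.

For a vector $x$ on one path, two applications of the Cauchy–Schwarz inequality give
$$
\big((s_j-t_j)^\top x\big)^2\le\sum_{l=1}^d(x_l-x_{l+2d})^2\le2d^2\sum_{l=1}^{3d-1}(x_l-x_{l+1})^2 .
$$
Consequently, every $X\succeq0$ satisfies
$$
\langle A,X\rangle\ge\frac{G}{8d^2}\,\sigma,\qquad\sigma:=\sum_j(s_j-t_j)^\top X(s_j-t_j).
$$
Summing (8) over the paths gives
$$
\alpha-t_K^\top Xt_K=\sigma+\sum_j(2u_j'-u_j).
$$
On $\mathcal X_k$, we have $t_K^\top Xt_K\le\zeta$. Since $(3K+1)\zeta\le\alpha/2$,
$$
\sigma+2\sum_j\big[(|u_j|-\zeta)_++(|u_j'|-\zeta)_+\big]\ge\frac\alpha2 .
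$$
So either $\sigma\ge\alpha/4$, or the sum of the $2K$ positive parts is at least $\alpha/8$. Using the Cauchy–Schwarz inequality in the second case, we obtain
$$
\langle A,X\rangle+g(X)\ge\min\Big\{\frac G{96Kd^2},\ \frac L{9216K^3}\Big\}.\tag{19}
$$

**Choosing the parameters.** Let $\epsilon/L$ be sufficiently small. In (18), take $K=\lfloor\sqrt{L/(256\epsilon)}\rfloor$. This gives error at least $2\epsilon$ after $K-1=\Omega(\sqrt{L/\epsilon})$ rounds.

In (19), take
$$
K=\Big\lfloor\Big(\frac L{18432\,\epsilon}\Big)^{1/3}\Big\rfloor,\qquad d=\Big\lfloor\sqrt{\frac G{192K\epsilon}}\Big\rfloor .
$$
If $d\ge1$, this gives error at least $2\epsilon$ after $Kd=\Omega\big((L/\epsilon)^{1/6}\sqrt{G/\epsilon}\big)$ rounds. If $d=0$, the second term of $N(\epsilon)$ is $O((L/\epsilon)^{1/3})$, and the first chain suffices.

Apply Lemma 10 to the longer of the available chains. Averaging over $O$ gives a fixed $O$ on which the algorithm fails with probability at least $3/4$. The dimension $n=Mm$ is polynomial in $b$ and $(L+G)/\epsilon$. ∎
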